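# Sharp Generalization Bounds for Approximate and Iterative Differentially Private Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-probability generalization of private learning algorithms in two steps. First, for any $(\varepsilon,\delta)$-differentially private algorithm with $N$ examples and a loss in $[0,1]$, we show that the generalization error reaches $\alpha>\tanh(\varepsilon/4)$ with probability at most
$$2e^{-2N(\alpha-\tanh(\varepsilon/4))^2}+\frac{4\delta}{(1+\alpha)^2-e^{\varepsilon}(1-\alpha)^2}.$$
The second term is exactly the worst-case probability as $N\to\infty$, whenever it is at most one. A one-sided refinement has a nearly matching lower bound at finite $N$, uniformly in $\varepsilon$ and $\delta$. Second, we show that iterative algorithms can generalize better than any composition theorem implies. For $T$ adaptive $\varepsilon$-private steps and confidence $1-\beta$, the known term $\varepsilon\sqrt{T\ln(1/\beta)}$ can be replaced by $\varepsilon\sqrt T+\varepsilon T/\sqrt J$, where $J$ grows logarithmically with $N$. The better of the two rates is optimal up to constants outside an explicit window of $T$, and up to $O(\sqrt J)$ inside it.

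**Keywords:** differential privacy, generalization, adaptive composition, lower bounds.

## 1 Introduction

A differentially private (DP) algorithm cannot depend much on any one example, and so it rarely overfits. We ask (1) exactly how rarely, and (2) whether more can be said when the algorithm is built from private iterations.

The main theorem of He, Wang and Tao [1] addresses the first question. It states that if $N\ge 2\varepsilon^{-2}\ln(16e^{\varepsilon}/\delta)$, then the generalization error $\Delta$ of an $(\varepsilon,\delta)$-DP algorithm satisfies
$$\mathbb P(|\Delta|\ge 9\varepsilon)<\frac{e^{-\varepsilon}\delta}{\varepsilon}\ln\frac2\varepsilon. \tag{1}$$
Other analyses [4, 5, 6, 9] improve on (1) in various respects, but they do not identify the worst-case failure probability.

We first determine this probability. Theorem 1 bounds it for every $N$. Theorem 2 shows that the bound is attained up to a shift of $1/N$ in $\alpha$ and a factor tending to one. Under the hypothesis of (1), the error $9\varepsilon$ becomes $3\varepsilon/4$, with a smaller failure probability.

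We then turn to iterative algorithms. The usual approach, taken in [1], computes the privacy of the whole run and converts it into a generalization bound. Our first result makes the conversion asymptotically lossless. Even so, the approach can lose an unbounded factor. For instance, take $T$ steps with $\varepsilon=1/T$, a failure probability below $2^{-T}$, and $N\to\infty$. No bound based on the privacy of the whole run can certify an error below $\tanh(1/4)$, whereas Theorem 3 certifies $T^{-1/2}+o(1)$. Theorem 4 gives the corresponding lower bounds.

Section 2 surveys earlier work and Section 3 fixes notation. Section 4 states the results, outlines the proofs and makes comparisons. Section 5 gives two applications and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

High-probability generalization from privacy was established by Dwork et al. [2]. Nissim and Stemmer [3] and Bassily et al. [4] developed the multi-database, or monitor, argument on which [1] builds. Jung et al. [5] obtained better constants by studying the posterior of the sample. A further route uses max-information [8], recently sharpened by Lampert, Cairney-Leeming and Zakerinia [9].

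Privacy auditing leads to related tail bounds. Steinke, Nasr and Jagielski [6] bound the number of correctly guessed membership bits and deduce a generalization theorem. Mahloujifar, Melis and Chaudhuri [7] relate the probabilities of adjacent values of that number. Our first argument is in the same spirit, but it must handle real-valued losses and a population risk that depends on the output.

The privacy of a sequence of private steps is described by advanced composition [19] and its optimal form [10]. A matching lower bound for privacy need not give one for generalization, since overfitting requires leakage about many examples at once.

## 3 Notations and Preliminaries

The sample is $S=(Z_1,\dots,Z_N)\sim\mathcal D^N$, and $S_{-i}$ omits $Z_i$. The learned hypothesis is $W=\mathcal A(S)$, and the measurable loss $l$ takes values in $[0,1]$. Put
$$\mathcal R(h)=\mathbb E_{Z\sim\mathcal D}\,l(h,Z),\qquad \hat{\mathcal R}_S(h)=\frac1N\sum_i l(h,Z_i),\qquad \Delta=\hat{\mathcal R}_S(W)-\mathcal R(W).$$
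Replacing $l$ by $1-l$ turns every result about $\Delta$ into one about $-\Delta$.

Two samples are *neighbors* if they differ in one position. The *sensitivity* of a function is its largest change between neighbors.

**Definition 1.** $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. It is $\varepsilon$-DP if $\delta=0$.

**Definition 2.** A *$(T,\varepsilon)$-iterative algorithm* draws $Y_0$ independently of $S$. For $t=1,\dots,T$ it draws $Y_t$ from a kernel that is $\varepsilon$-DP in $S$ for every fixed history $Y_{<t}$. Its output is a function of $(Y_0,\dots,Y_T)$.

Write
$$\tau=\tanh\frac\varepsilon4,\qquad \psi_\varepsilon(\alpha)=\frac{(1+\alpha)^2-e^\varepsilon(1-\alpha)^2}{4},$$
$$w(p)=1-p+e^\varepsilon p,\qquad q(p)=\frac{e^\varepsilon p}{w(p)}.$$
On $[0,1]$ the function $\psi_\varepsilon$ is increasing and concave, with $\psi_\varepsilon(\tau)=0$ and $\psi_\varepsilon(1)=1$. Expanding gives
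$$w(p)\big(p+\alpha-q(p)\big)=\alpha-(e^\varepsilon-1)\,p(1-\alpha-p)\ \ge\ \psi_\varepsilon(\alpha), \tag{2}$$
with equality at $p=(1-\alpha)/2$. Taking $\alpha=\tau$ shows that $q(p)-p\le\tau$.

Besides the inequalities of Hoeffding and Pinsker, we use the following facts.

* **(F1)** If $u$ has sensitivity at most 1, then $\mathbb Ee^{-\theta u(S)}\le\exp(-\theta\,\mathbb Eu(S)+\theta^2N/8)$ (McDiarmid; see [18]).
* **(F2)** If $\ln(dP/dQ)$ lies in an interval of length $r$, then $D_{KL}(P\|Q)\le r^2/8$ (cf. [15]). This is Hoeffding's lemma applied to $\mathbb E_P[dQ/dP]=1$.
* **(F3)** Choosing a candidate with probability proportional to $e^{-\varepsilon\cdot\mathrm{cost}/2}$ is $\varepsilon$-DP if all costs have sensitivity at most 1 [16].
* **(F4)** If the rows of a matrix are independent uniform permutations of fixed vectors, then increasing functions of different columns have nonpositive covariance [17].
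* **(F5)** For $\tilde\delta\in(0,1]$, a $(T,\varepsilon)$-iterative algorithm is $(\varepsilon',\tilde\delta)$-DP with $\varepsilon'=T\varepsilon\tanh(\varepsilon/2)+\varepsilon\sqrt{2T\ln(e+\varepsilon\sqrt T/\tilde\delta)}$ [10].

## 4 Sharp Generalization Bounds for Private Algorithms

### 4.1 From Privacy to the Worst-Case Failure Probability

For $0<q<x\le1$, define
$$\Lambda(q,x)=\int_0^{1/q}\big(1+t(1-q)\big)^{Nx-1}(1-tq)^{N-Nx}\,dt,\qquad c(q,x)=\frac1{1+N(x-q)\Lambda(q,x)}.$$
For $\tau<\alpha<1$, define
$$C(\alpha)=\sup_{0<p\le1-\alpha}c\big(q(p),p+\alpha\big),\qquad U(\alpha)=C(\alpha)+\big(1-C(\alpha)\big)\min\Big\{1,\frac{\delta}{\psi_\varepsilon(\alpha)}\Big\}.$$

**Theorem 1 (High-Probability Generalization Bound).** Let $N\ge1$, $\varepsilon\ge0$, $\delta\in[0,1]$ and $\tau<\alpha<1$. Then $C(\alpha)\le e^{-2N(\alpha-\tau)^2}$, and every $(\varepsilon,\delta)$-DP algorithm satisfies
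$$\mathbb P(\Delta\ge\alpha)\le U(\alpha),\qquad \mathbb P(|\Delta|\ge\alpha)\le 2C(\alpha)+\frac{\delta}{\psi_\varepsilon(\alpha)}.$$

Let $\beta_N(\alpha)$ be the supremum of $\mathbb P(\Delta\ge\alpha)$ over all data distributions, losses and $(\varepsilon,\delta)$-DP algorithms.

**Theorem 2 (Optimality).** For $\tau<\alpha<1-1/N$,
$$\frac{U(\alpha+1/N)}{1+\rho}\le\beta_N(\alpha)\le U(\alpha),\qquad\text{where }\rho=\frac1{4N(\alpha-\tau)^2}.$$
The lower bound uses only $\{0,1\}$-valued losses on finite domains.

Concavity gives $\psi_\varepsilon(\alpha)\ge(\alpha-\tau)/(1-\tau)$ for $\alpha\ge\tau$. Together with $\tau\le\varepsilon/4$, this yields two simpler forms of Theorem 1.

**Corollary 1.** For $\beta_1,\beta_2\in(0,1)$, with probability at least $1-\beta_1-\beta_2$,
$$|\Delta|\le\tau+\max\Big\{\sqrt{\tfrac{\ln(2/\beta_1)}{2N}},\ \tfrac{(1-\tau)\delta}{\beta_2}\Big\}.$$
If $0<\varepsilon\le1$ and $N$ satisfies the hypothesis of (1), then $\mathbb P(|\Delta|\ge3\varepsilon/4)\le2\delta/\varepsilon+\delta/8$.

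Composition theorems produce a whole curve of privacy guarantees. Theorem 1 is also optimal for such curves.

**Corollary 2.** Fix a function $\delta:[0,\infty)\to[0,1]$, and let
$$\beta_\infty(\alpha)=\max\{s\in[0,1]:\ s\,\psi_\varepsilon(\alpha)\le\delta(\varepsilon)\text{ for all }\varepsilon\ge0\}.$$
Let $\alpha\in(0,1)$ be a continuity point of this nonincreasing function. Over algorithms that are $(\varepsilon,\delta(\varepsilon))$-DP for every $\varepsilon$, the suprema of $\mathbb P(\Delta\ge\alpha)$ and $\mathbb P(|\Delta|\ge\alpha)$ both tend to $\beta_\infty(\alpha)$ as $N\to\infty$.

For a single pair $(\varepsilon,\delta)$, the limit is $1$ when $\alpha<\tau$ and $\min\{1,\delta/\psi_\varepsilon(\alpha)\}$ when $\alpha>\tau$.

#### 4.1.1 Proof Skeleton

The details of the three stages are in Appendix A.

**Stage 1: Dominate the bad event by a leave-one-out sum.**

**Lemma 1.** Let $0<q<x\le1$ and $c=c(q,x)$. There are functions $g_i:[0,1]^N\to[0,1]$, with $g_i$ not depending on coordinate $i$, such that for all $v\in[0,1]^N$,
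$$\mathbf 1\Big\{\sum_iv_i\ge Nx\Big\}\le c+\frac{1-c}{N(x-q)}\sum_ig_i(v)(v_i-q). \tag{3}$$
Moreover, $c(q,x)$ is nonincreasing in $x$ and is at most $e^{-2N(x-q)^2}$.

Inequality (3) plays the role of a Stein equation. We build the $g_i$ by integrating and clipping the products used in testing by betting [12]. Ming et al. [13] study such products when each variable is conditioned on all the others.

**Stage 2: Apply privacy to each term.** We use the standard exchange of a training example with a fresh one (see [4]), with a test that involves both examples.

**Lemma 2.** Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and put $p=\mathcal R(W)$ and $X_i=l(W,Z_i)$. If $f^+,f^-\in[0,1]$ are measurable functions of $(W,S_{-i})$, then
$$\mathbb E\Big[f^+w(p)\big(X_i-q(p)\big)+f^-w(1-p)\big(1-X_i-q(1-p)\big)\Big]\le\delta.$$

Because (3) averages over $i$, the cost is proportional to $\delta$ and not to $N\delta$.

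**Stage 3: Construct extremal algorithms.** We output a random hypothesis whose training error count is binomial. With a small probability, we instead condition this count to be large. The use of a rare leaking branch goes back to [3, 4].

#### 4.1.2 Comparison with Existing Results

* **He, Wang and Tao [1].** Bound (1) is informative only for $\varepsilon\le1/9$, where its right side exceeds $2.5\,\delta/\varepsilon$. Corollary 1 has a smaller failure probability there and an error twelve times smaller.
* **Bassily et al. [4].** They obtain error $O(\varepsilon)$ with failure probability $O(\delta/\varepsilon)$, which is optimal up to constants for small $\varepsilon$. Theorems 1 and 2 determine the whole tail, with constants, for every $\varepsilon$.
* **Jung et al. [5].** They bound the deviation of the posterior mean by $e^\varepsilon-1+2r$ with failure probability $\delta/r$. They note that their Chernoff-type argument loses a factor $N$ in $\delta$, and ask about improving the Markov-type terms. For $\Delta$, Theorem 1 has a Chernoff term without that loss, and Theorem 2 shows that the $\delta$ term cannot be reduced.
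* **Steinke, Nasr and Jagielski [6, Theorem B.1].** They compare with $\mathrm{Bin}(N,e^\varepsilon/(1+e^\varepsilon))$, which corresponds to an error of $\tanh(\varepsilon/2)$.
* **Lampert et al. [9].** Their max-information bound has leading term $N\varepsilon^2/8$, which corresponds to an error of about $\varepsilon/4$. It requires a failure probability of at least $N\delta$, and they prove that max-information cannot avoid this restriction.

For example, take $\varepsilon=1$, $\delta=10^{-5}$ and $N=10^4$. Corollary 1 with $\beta_1=0.049$ and $\beta_2=0.001$ gives $|\Delta|\le0.259$ with 95% confidence. Here $\tanh(\varepsilon/2)>0.46$ and $N\delta=0.1$.

The number $\tanh(\varepsilon/4)$ is Birkhoff's classical constant for likelihood ratios of bounded oscillation [14]. Our contribution in this section is the sharp failure probability beyond it, including the dependence on $\delta$.

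### 4.2 What Does the Iterative Structure Add?

Let $\varepsilon>0$, and write the failure probability as $e^{-L}$ with $L\ge1$. Define
$$J=\ln\Big(e+\varepsilon T\sqrt{N/L}\Big),\qquad \Gamma=\sqrt{\frac LN}+\varepsilon\sqrt{T\min\Big\{L,\ 1+\frac TJ\Big\}}.$$

**Theorem 3 (Generalization of Iterative Algorithms).** For every $(T,\varepsilon)$-iterative algorithm and every integer $1\le k\le T$,
$$\mathbb P\Big(\Delta\ge\varepsilon\lceil T/k\rceil\sqrt k+2^k\sqrt{2L/N}\Big)\le e^{-L}. \tag{4}$$
Moreover, $\mathbb P(\Delta\ge c_1\Gamma)\le e^{-L}$ for an absolute constant $c_1$.

**Theorem 4 (Lower Bounds for Iterative Algorithms).** There is an absolute constant $c_2>0$ with the following property. Suppose that $L\ge400$, and that
$$T\le\max\{J,L\}\qquad\text{or}\qquad T\ge J^2L.$$
Then some $(T,\varepsilon)$-iterative algorithm, distribution and $\{0,1\}$-valued loss satisfy
$$\mathbb P\big(\Delta\ge c_2\min\{1,\Gamma\}\big)\ge e^{-L}.$$
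For all other $T$, the same holds with $\Gamma/\sqrt J$ in place of $\Gamma$.

Apart from the sampling term $\sqrt{L/N}$ and the trivial cap of 1, the optimal error is therefore as follows.

| Number of steps | Optimal error, up to constants |
|---|---|
| $T\le J$ | $\varepsilon\sqrt T$ |
| $J\le T\le L$ | $\varepsilon T/\sqrt J$ |
| $T\ge J^2L$ | $\varepsilon\sqrt{TL}$ |

#### 4.2.1 Proof Skeleton

The details of the three stages are in Appendix B.

**Stage 1: Make rare overfitting typical.** We divide the run into $k$ blocks and reweight each block toward overfitting, using a potential of sensitivity 1. The reweighted algorithm is still private, so its expected error is small. The expected potential at most doubles in each block. Selecting bad outcomes privately is the idea behind the monitor [3, 4]. Here the selection takes place inside a single run.

**Stage 2: Decode a random codebook privately.** With small probability, one hypothesis in a random codebook has a larger training error than all the others, by some margin. That margin lets a private step reveal part of its index. Doing so removes competitors and enlarges the margin. Codes were used to show a failure of composition for max-information in [8], with an approximately private decoder. Our steps have $\delta=0$.

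**Stage 3: Decode many codebooks at once.** Codebooks whose margins are geometrically separated can share one exponential mechanism. We decode about $J$ of them on a staggered schedule, and a majority vote gains a factor $\sqrt J$.

#### 4.2.2 Comparison with Existing Results

Combining composition [10, 19] with a transfer theorem gives the rate $\sqrt{L/N}+\varepsilon\sqrt{TL}$. Theorem 3 improves the second term by a factor of order $\min\{\sqrt L,\sqrt{JL/T}\}$ when $T\le JL$. The improved DP-SGD bounds in [9] rely on Gaussian noise and disjoint batches. Theorem 3 allows arbitrary pure steps that all use the entire sample.

No composition theorem can reproduce this gain. Any curve $\delta(\cdot)$ valid for all $(T,\varepsilon)$-iterative algorithms must cover $T$ randomized responses on one bit. The event that all responses are truthful forces
$$\delta(\varepsilon')\ge2^{-T}(1-e^{\varepsilon'-T\varepsilon})_+.$$
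At $\alpha_0=\tanh(T\varepsilon/4)$ we have $\psi_{\varepsilon'}(\alpha_0)=\frac14(1+\alpha_0)^2(1-e^{\varepsilon'-T\varepsilon})$, so $\beta_\infty(\alpha_0)\ge2^{-T}$.

By Corollary 2, when $e^{-L}<2^{-T}$ and $N\to\infty$, the curve cannot certify any error below $\tanh(T\varepsilon/4)$. In contrast, (4) with $k=T$ gives $\varepsilon\sqrt T+o(1)$.

## 5 Applications

### 5.1 Application in SGLD

Consider stochastic gradient Langevin dynamics with gradients of norm at most $G$ and batch size $m$. Noise $\mathcal N(0,\sigma^2I)$ is added to each averaged gradient. Suppose that the batch schedule is independent of the data and uses each example at most $E$ times.

By Gaussian composition [11], the run is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$, where
$$\mu=\frac{2G\sqrt E}{m\sigma},\qquad\delta_\mu(\varepsilon)=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big)$$
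and $\Phi$ is the standard normal distribution function. For any evaluation loss in $[0,1]$, Theorem 1 gives the dimension-free bound
$$\mathbb P(|\Delta|\ge\alpha)\le\inf_{\varepsilon\ge0:\ \tanh(\varepsilon/4)<\alpha}\Big\{2e^{-2N(\alpha-\tanh(\varepsilon/4))^2}+\frac{\delta_\mu(\varepsilon)}{\psi_\varepsilon(\alpha)}\Big\}.$$

### 5.2 Application in Federated Learning

Treat each of $N$ i.i.d. clients as one example. In each round, the server averages client updates clipped to $\ell_1$ norm $G$ and adds Laplace noise of scale $\sigma$ to every coordinate. Each round is then $\varepsilon$-DP with $\varepsilon=2G/(N\sigma)$.

For $T\le J$ rounds, Theorem 3 bounds the gap between participating and unseen clients by $O(\varepsilon\sqrt T+\sqrt{L/N})$ with probability at least $1-2e^{-L}$.

## 6 Conclusion

We have determined the worst-case probability that an $(\varepsilon,\delta)$-DP algorithm overfits, up to vanishing corrections. We have also shown that private iterations constrain overfitting more than their composed privacy guarantee does.

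Two questions remain open. Our iterative bounds differ by a factor of up to $O(\sqrt J)$ when $\max\{J,L\}<T<J^2L$. Also, Theorem 3 is proved only for steps with $\delta=0$.

## References

[1] F. He, B. Wang, D. Tao. Tighter generalization bounds for iterative differentially private learning algorithms. arXiv, July 2020.

[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[3] K. Nissim, U. Stemmer. On the generalization properties of differential privacy. arXiv:1504.05800.

[4] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[5] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.

[6] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023. arXiv:2305.08846.

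[7] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235.

[8] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.

[9] C. H. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222.

[10] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. IEEE Trans. Inform. Theory, 2017.

[11] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[12] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. J. R. Stat. Soc. B, 2024.

[13] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329.

[14] G. Birkhoff. Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc., 1957.

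[15] M. Cesar, R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. ALT, 2021.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[17] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

## Appendix A. Proofs of the Bounds for General Private Algorithms

### A.1 Proof of Lemma 1

Write $\Lambda=\Lambda(q,x)$, and define
$$G_i(v)=\int_0^{1/q}\prod_{j\ne i}\big(1+t(v_j-q)\big)\,dt>0,\qquad g_i=\min\{1,G_i/\Lambda\}.$$
Since $(1-c)/(N(x-q))=c\Lambda$, the right side of (3) equals $c(1+\Sigma)$, where
$$\Sigma=\sum_i\min\{G_i,\Lambda\}(v_i-q).$$

*The right side is nonnegative.* Integrating the derivative of $\prod_j(1+t(v_j-q))$ gives
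$$\sum_iG_i(v_i-q)=\prod_j(v_j/q)-1\ge-1.$$
If $v_i\ge v_j$, then $G_i\le G_j$. Hence the factors $r_i=\min\{1,\Lambda/G_i\}$ are ordered in the same way as the $v_i$. Let $r=\max\{r_i:v_i<q\}$, with $r=0$ if this set is empty. Then $(r_i-r)(v_i-q)\ge0$ for every $i$, and so
$$\Sigma=\sum_ir_iG_i(v_i-q)\ge r\sum_iG_i(v_i-q)\ge-1.$$

*The right side is at least 1 when $\sum_iv_i\ge Nx$.* For $0\le t<1/q$, put $A_t=1+t(1-q)$ and $B_t=1-tq$, so that $A_t\ge B_t>0$. The weighted AM–GM inequality gives
$$1+t(v_j-q)=v_jA_t+(1-v_j)B_t\ge A_t^{v_j}B_t^{1-v_j}.$$
Since $\sum_{j\ne i}v_j\ge Nx-1$, it follows that $G_i\ge\Lambda$ for all $i$. Thus $c(1+\Sigma)\ge c(1+N(x-q)\Lambda)=1$, which proves (3).

*Properties of $c$.* Because $A_t\ge B_t$, the integral $\Lambda$ is nondecreasing in $x$. Hence $c$ is nonincreasing in $x$. The function $h(t)=A_t^{Nx}B_t^{N-Nx}$ satisfies
$$h'(t)=NA_t^{Nx-1}B_t^{N-Nx}\Big[x(1-q)-(1-x)q\frac{A_t}{B_t}\Big]\le N(x-q)A_t^{Nx-1}B_t^{N-Nx}.$$
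Therefore $h\le1/c$ on $[0,1/q]$. At $t=(x-q)/(q(1-q))$, Pinsker's inequality gives
$$h(t)=\Big(\frac xq\Big)^{Nx}\Big(\frac{1-x}{1-q}\Big)^{N-Nx}\ge e^{2N(x-q)^2}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $Z'\sim\mathcal D$ be independent of everything else, and set
$$\phi(h,s,z,z')=f^+(h,s)\,l(h,z)\big(1-l(h,z')\big)+f^-(h,s)\big(1-l(h,z)\big)l(h,z').$$
This function takes values in $[0,1]$.

Fix $S$ and $Z'$. Apply Definition 1 to the level sets of $h\mapsto\phi(h,S_{-i},Z_i,Z')$, comparing $S$ with the sample in which $Z'$ replaces $Z_i$. Integrate over the levels, take expectations, and interchange the names of $Z_i$ and $Z'$ on the right. The result is
$$\mathbb E\phi(W,S_{-i},Z_i,Z')\le e^\varepsilon\,\mathbb E\phi(W,S_{-i},Z',Z_i)+\delta.$$
Averaging over $Z'$ replaces $l(W,Z')$ by $p$. The lemma follows from the identity
$$X(1-p)-e^\varepsilon p(1-X)=w(p)\big(X-q(p)\big),$$
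applied to $(X_i,p)$ and to $(1-X_i,1-p)$. $\square$

### A.3 Proof of Theorem 1

Write $C=C(\alpha)$ and $\psi=\psi_\varepsilon(\alpha)>0$. The bound on $C$ follows from Lemma 1 and $p+\alpha-q(p)\ge\alpha-\tau$.

Let $p=\mathcal R(W)$ and $I=\mathbf 1\{\Delta\ge\alpha\}$. We choose $c$ and $g_i$ according to the value of $p$.

* If $0<p\le1-\alpha$, take them from Lemma 1 with $q=q(p)$, $x=p+\alpha$ and $v=(X_1,\dots,X_N)$.
* If $p=0$, take $c=0$ and $g_i=1$.
* If $p>1-\alpha$, take $c=0$ and $g_i=0$.

Define
$$f_i^+=\frac{g_i\,\psi}{w(p)(p+\alpha-q(p))},\qquad D^+=\frac1{N\psi}\sum_if_i^+w(p)\big(X_i-q(p)\big).$$
By (2), $f_i^+\in[0,1]$. By the explicit formula for $g_i$, it is a measurable function of $(W,S_{-i})$.

In each case $1-I\ge(1-c)(1-D^+)$. In the first case this is (3). In the second it says $I\le\hat{\mathcal R}_S(W)/\alpha$. In the third, $I=D^+=0$.

We may replace $c$ by $C\ge c$. This weakens the inequality if $D^+\le1$, and the resulting inequality is trivial if $D^+>1$. Hence
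$$\mathbf 1\{\Delta\ge\alpha\}\le C+(1-C)D^+.$$
The same construction for the loss $1-l$ gives $f_i^-$ and $D^-$ with
$$\mathbf 1\{\Delta\le-\alpha\}\le C+(1-C)D^-.$$
Averaging Lemma 2 over $i$ gives $\mathbb E(D^++D^-)\le\delta/\psi$. Taking $f^-=0$ instead gives $\mathbb ED^+\le\delta/\psi$. Both claims follow by taking expectations. $\square$

### A.4 Proof of Theorem 2

**Lemma 3.** Let $K\sim\mathrm{Bin}(N,q)$ with $q>0$, and write $\pi_j=\mathbb P(K=j)$ and $\bar\pi_j=\mathbb P(K\ge j)$. Let $k\in(Nq,N]$ be an integer, $x=k/N$ and $\rho_0=1/(4N(x-q)^2)$. Then
$$k(1-q)\pi_k\le(1+\rho_0)N(x-q)\bar\pi_k,\qquad c(q,x)\le(1+\rho_0)\bar\pi_k.$$

*Proof.* We have $(j-Nq)\pi_j=(1-q)[j\pi_j-(j+1)\pi_{j+1}]$. Summing over $j\ge k$ gives
$$k(1-q)\pi_k=\bar\pi_k\,\mathbb E[K-Nq\mid K\ge k].$$
For $j\ge k$ we have $\pi_{j+1}\le r\pi_j$, where $r=\frac{q(1-x)}{x(1-q)}<1$. Therefore
$$\mathbb E[K-k\mid K\ge k]\le\frac r{1-r}=\frac{q(1-x)}{x-q}\le\frac1{4(x-q)}.$$
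This proves the first inequality.

Next substitute $u=q(1+t(1-q))$ in $\Lambda$, and use the identity $1-\bar\pi_k=k\binom Nk\int_q^1u^{k-1}(1-u)^{N-k}du$. This gives $\Lambda=(1-\bar\pi_k)/(k(1-q)\pi_k)$. Hence
$$\frac1{c(q,x)}\ge1+\frac{1-\bar\pi_k}{(1+\rho_0)\bar\pi_k}\ge\frac1{(1+\rho_0)\bar\pi_k}.\qquad\square$$

In all constructions below, $\mathcal D$ is uniform on $[M]=\{1,\dots,M\}$, hypotheses are maps $h:[M]\to\{0,1\}$, and $l(h,z)=h(z)$.

Let $\xi\in\{0,1\}^N$ be exchangeable, and let $\omega_j$ be the probability of each string with $j$ ones. The algorithm $\mathcal A_{p,\xi}$ assigns $\xi_1,\xi_2,\dots$ to the distinct sample values in increasing order. It assigns independent $\mathrm{Ber}(p)$ bits to all other points.

As $M\to\infty$, the sample values are distinct with probability tending to one, and $\mathcal R(W)\to p$ in probability. Thus
$$\Delta-\Big(\frac1N\sum_i\xi_i-p\Big)\to0\quad\text{in probability}. \tag{5}$$

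**Lemma 4.** If $(1-p)\omega_j\ge p\,\omega_{j-1}$ for $1\le j\le N$, then $\mathcal A_{p,\xi}$ is $(\varepsilon,\delta_0)$-DP with
$$\delta_0=\sum_{j=1}^N\binom{N-1}{j-1}\big((1-p)\omega_j-e^\varepsilon p\,\omega_{j-1}\big)_+.$$

*Proof.* Let the neighbors $S,S'$ have values $z\ne z'$ in the differing position. Let $V$ be the set of values in the other positions.

Given $(y,u,u')\in\{0,1\}^{N-1}\times\{0,1\}^2$, form a hypothesis as follows. Assign the first $|V|$ bits of $y$ to $V$. Assign $u$ to $z$ if $z\notin V$, and $u'$ to $z'$ if $z'\notin V$. Use fresh $\mathrm{Ber}(p)$ bits elsewhere.

Let $\zeta\sim\mathrm{Ber}(p)$ be independent of $\xi$. By exchangeability, this procedure maps the law $P$ of $(\xi_{<N},\xi_N,\zeta)$ to the law of $\mathcal A_{p,\xi}(S)$. It maps the law $Q$ of $(\xi_{<N},\zeta,\xi_N)$ to the law of $\mathcal A_{p,\xi}(S')$. It therefore suffices to compute $\sum(P-e^\varepsilon Q)_+$.

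The laws agree when $u=u'$. Suppose $y$ has $j-1$ ones. Then $(y,1,0)$ has mass $(1-p)\omega_j$ under $P$ and $p\,\omega_{j-1}$ under $Q$. For $(y,0,1)$ these masses are interchanged, so by hypothesis that point contributes nothing. $\square$

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, put $\alpha'=\alpha+1/N$. For $0<p\le1-\alpha'$, let $q=q(p)$ and $k=\lfloor N(p+\alpha')\rfloor$. Then $p+\alpha<k/N\le p+\alpha'$, and Lemma 3 applies with $\rho_0\le\rho$.

*First algorithm.* Let $\xi$ have i.i.d. $\mathrm{Ber}(q)$ coordinates. Since $q(1-p)=e^\varepsilon p(1-q)$, Lemma 4 shows that the algorithm is $\varepsilon$-DP. By (5), Lemma 3 and the monotonicity of $c$,
$$\liminf_{M\to\infty}\mathbb P(\Delta\ge\alpha)\ge\bar\pi_k\ge\frac{c(q,p+\alpha')}{1+\rho}.$$

*Second algorithm.* Take $p=(1-\alpha')/2$, with the corresponding $q$ and $k$. Condition the i.i.d. $\mathrm{Ber}(q)$ vector $\xi$ on $\sum_i\xi_i\ge k$. By (5), $\mathbb P(\Delta\ge\alpha)\to1$. Only $j=k$ contributes in Lemma 4, so Lemma 3 and the equality case of (2) give
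$$\delta_0=\frac{k(1-p)\pi_k}{N\bar\pi_k}=w(p)\frac{k(1-q)\pi_k}{N\bar\pi_k}\le(1+\rho)\,w(p)\Big(\frac kN-q\Big)\le(1+\rho)\psi_\varepsilon(\alpha').$$

*Mixture.* Let $s=\min\{1,\delta/\psi_\varepsilon(\alpha')\}$. Run the second algorithm with probability $s/(1+\rho)$, and the first otherwise. The mixture is $(\varepsilon,\delta)$-DP. Let $M\to\infty$, and then optimize $p$ in the first algorithm. This gives
$$\beta_N(\alpha)\ge\frac{s+(1-s)C(\alpha')}{1+\rho}=\frac{U(\alpha')}{1+\rho}.\qquad\square$$

### A.5 Proof of Corollary 2

For the upper bound, apply Theorem 1 at each $\varepsilon$ with $\psi_\varepsilon(\alpha)>0$ and let $N\to\infty$.

For the lower bound, take $\alpha<\alpha'<1$ and $p=(1-\alpha')/2$. Let $\xi$ have i.i.d. $\mathrm{Ber}(1-p)$ coordinates. By Lemma 4, $\mathcal A_{p,\xi}$ is $(\varepsilon,\psi_\varepsilon(\alpha')_+)$-DP for all $\varepsilon$ simultaneously.

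Run it with probability $\beta_\infty(\alpha')$, and otherwise output a constant hypothesis. This mixture has the required privacy curve. By (5), $\mathbb P(\Delta\ge\alpha)\to\beta_\infty(\alpha')$ as $M\to\infty$. Finally, let $\alpha'\downarrow\alpha$. $\square$

## Appendix B. Proofs of the Bounds for Iterative Algorithms

### B.1 Proof of Theorem 3

Condition on $Y_0$. Divide the run into $k$ consecutive blocks of at most $\lceil T/k\rceil$ steps, and set
$$\gamma=\max\big\{\varepsilon\lceil T/k\rceil,\ \sqrt{2L/N}\big\}.$$
The kernel $M_j(dy_j\mid S,y_{<j})$ of block $j$ is $\gamma$-DP. Let $\alpha$ be the threshold in (4), and suppose for contradiction that $\mathbb P(\Delta\ge\alpha)>e^{-L}$.

*The potential.* Define $u_k(S,y_{\le k})=N(\alpha-\Delta)_+$, and recursively
$$u_{j-1}(S,y_{<j})=-\frac1{2\gamma}\ln\int e^{-\gamma u_j(S,y_{\le j})}\,M_j(dy_j\mid S,y_{<j}).$$
Each $u_j$ is bounded and nonnegative. Each also has sensitivity at most 1 in $S$. This is clear for $u_k$. In the induction step, passing to a neighbor changes the integrand and the measure by a factor of at most $e^\gamma$ each.

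Under the original algorithm,
$$\mathbb E[e^{-2\gamma u_j}\mid S,y_{<j}]\le\mathbb E[e^{-\gamma u_j}\mid S,y_{<j}]=e^{-2\gamma u_{j-1}}.$$
Take $\theta=\sqrt{8L/N}\le2\gamma$. By (F1),
$$e^{-L}<\mathbb P(u_k=0)\le\mathbb Ee^{-2\gamma u_0}\le\mathbb Ee^{-\theta u_0}\le e^{-\theta\mathbb Eu_0+L}.$$
Therefore
$$\mathbb Eu_0<\sqrt{NL/2}. \tag{6}$$

*The reweighted algorithm.* Define the probability kernels
$$\tilde M_j(dy_j\mid S,y_{<j})=e^{2\gamma u_{j-1}-\gamma u_j}\,M_j(dy_j\mid S,y_{<j}).$$
Let $\tilde{\mathbb E}$ denote expectation when $S\sim\mathcal D^N$ and these kernels are used. Jensen's inequality gives
$$\gamma\,\tilde{\mathbb E}[u_j\mid S,y_{<j}]\le\ln\tilde{\mathbb E}[e^{\gamma u_j}\mid S,y_{<j}]=2\gamma u_{j-1}.$$
Hence
$$\tilde{\mathbb E}u_k\le2^k\,\mathbb Eu_0. \tag{7}$$

Fix two neighbors and a history. The log-likelihood ratio of $\tilde M_j$ is a constant plus two terms, each in $[-\gamma,\gamma]$. By (F2), the KL divergence is at most $2\gamma^2$. By the chain rule and Pinsker's inequality, the two reweighted transcripts are within total variation distance $\gamma\sqrt k$.

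Replacing $Z_i$ in the input by a fresh example therefore changes $\tilde{\mathbb E}\,l(W,Z_i)$ by at most $\gamma\sqrt k$. After the replacement, this expectation equals $\tilde{\mathbb E}\mathcal R(W)$. Averaging over $i$ gives $\tilde{\mathbb E}\Delta\le\gamma\sqrt k$.

*The contradiction.* We have $\alpha\le\Delta+u_k/N$ pointwise. Using (6), (7) and $\sqrt k\le2^{k-1}$,
$$\alpha<\gamma\sqrt k+2^{k-1}\sqrt{2L/N}\le\varepsilon\lceil T/k\rceil\sqrt k+2^k\sqrt{2L/N}=\alpha.$$
This proves (4).

*The rate.* Choose $k=\min\{T,\lceil J/2\rceil\}$. The first term in (4) is at most $2\varepsilon T/\sqrt k$. For the second, use
$$2^k\le2e^J/\sqrt J,\qquad e^J\sqrt{L/N}=e\sqrt{L/N}+\varepsilon T.$$
The threshold is thus $O\big(\sqrt{L/N}+\varepsilon\sqrt{T(1+T/J)}\big)$.

It remains to obtain $O(\sqrt{L/N}+\varepsilon\sqrt{TL})$. This is trivial if $\varepsilon\sqrt T>1$. Otherwise, (F5) with $\tilde\delta=e^{-L}\varepsilon\sqrt T$ gives $\varepsilon'=O(\varepsilon\sqrt{TL})$. Apply Corollary 1 with $\beta_1=\beta_2=e^{-L}/2$. $\square$

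### B.2 Three Lemmas for the Lower Bounds

For $N^{-1/2}\le a\le1/20$, let $K\sim\mathrm{Bin}(N,\frac12)$, $n_0=\lceil N(\frac12+a)\rceil$ and $P_0=\mathbb P(K\ge n_0)$.

**Lemma 5.** For every $g\ge0$, we have $\mathbb P(K\ge n_0-g)\le2^{20ag}P_0$. Also, $P_0\ge2^{-1-40a^2N}$.

*Proof.* We have $aN\le n_0-N/2\le2aN$. Lemma 3, with $\rho_0\le1/4$, gives $\pi_{n_0}/\bar\pi_{n_0}\le10a$. The binomial law is log-concave, so $\pi_j/\bar\pi_j$ is nondecreasing in $j$. For $j\le n_0$ it follows that
$$\bar\pi_j\le\frac{\bar\pi_{j+1}}{1-10a}\le2^{20a}\bar\pi_{j+1}.$$
Iterating proves the first claim. For the second, take $g=2aN$ and use $\mathbb P(K\ge N/2)\ge1/2$. $\square$

Fix an integer $B\ge4$, and put $n=\max\{0,\lfloor\log_2(1/P_0)\rfloor-B\}$. A *codebook* consists of independent uniformly random hypotheses $h_\sigma$, indexed by $\sigma\in\{0,1\}^n$. Codebooks are part of $Y_0$. The *deficit*
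$$d_\sigma=\Big(n_0-\sum_ih_\sigma(Z_i)\Big)_+$$
has sensitivity at most 1.

Split the $n$ index bits into consecutive *segments* $r=0,1,\dots$ of lengths $B2^r$, truncating the last. By Lemma 5,
$$\text{there are at most }R\text{ segments whenever }B2^R\ge41a^2N. \tag{8}$$

Put $g_r=B2^r/(40a)$. Call the codebook *good* if some index $\sigma^*$ has both of the following properties.

* Its deficit is zero.
* For each segment $r$, every $\sigma\ne\sigma^*$ that agrees with $\sigma^*$ on all earlier segments has $d_\sigma>g_r$.

**Lemma 6.** Given a sample with distinct values, a codebook is good with probability at least $2^{-B-2}$.

*Proof.* The deficits are i.i.d., and $2^nP_0\ge2^{-B-1}$. This settles the case $n=0$. If $n\ge1$, then also $2^nP_0\le2^{-B}$.

Fix $\sigma^*$. By Lemma 5 and a union bound, the condition for segment $r$ fails with probability at most
$$2^{n-B(2^r-1)}P_0\,2^{20ag_r}\le2^{-B2^{r-1}}.$$
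These bounds sum to at most $1/2$, and the conditions are independent of $d_{\sigma^*}$. At most one index can serve as $\sigma^*$. Hence the probability of being good is at least $2^nP_0/2$. $\square$

**Lemma 7.** Let $k$ be odd, and let $a>0$ satisfy $4/\sqrt N\le a\sqrt k\le1/4$. Consider a random $k\times N$ binary matrix with independent rows and with every entry of mean at least $\frac12+a$. Suppose that either all entries are independent, or each row is a uniform permutation of a fixed vector. Then, with probability at least $3/4$, the fraction of columns with majority 1 is at least $\frac12+a\sqrt k/4$.

*Proof.* Write $k=2s+1$. For $x\in[\frac12,\frac12+a]$,
$$\frac d{dx}\mathbb P\big(\mathrm{Bin}(k,x)>s\big)=k\binom{2s}s\big(x(1-x)\big)^s\ge\frac k{\sqrt{2k}}(1-4a^2s)\ge\frac{\sqrt k}2.$$
The fraction therefore has mean at least $\frac12+a\sqrt k/2$. Its variance is at most $1/(4N)$, by independence or by (F4). Chebyshev's inequality completes the proof. $\square$

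### B.3 Proof of Theorem 4

Call $x$ *attainable* if some $(T,\varepsilon)$-iterative algorithm has $\Delta=\Omega(\min\{1,x\})$ with probability at least $e^{-L}$, where the implied constant is absolute. We show that the following quantities are attainable:

1. $\sqrt{L/N}$;
2. $\varepsilon\sqrt T$;
3. $\min\{\varepsilon\sqrt{TL},\ \varepsilon T/J\}$;
4. $\varepsilon T/\sqrt J$, provided that $T\le L$.

The theorem follows by taking the largest applicable quantity. Items 1 and 2 cover $T\le J$. Items 1, 2 and 4 cover $T\le L$. Items 1 and 3 cover $T\ge J^2L$. Items 1–3 always give $\Gamma/\sqrt J$.

We take $M$ large after fixing all other parameters. The sample values are then distinct with probability $1-o(1)$. In Cases 2–4, the output has population risk $\frac12+o(1)$ with probability $1-o(1)$. This follows from the law of large numbers, together with a union bound over the finitely many index tuples in Cases 3 and 4.

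**Case 1: Sampling error.** Output a fixed hypothesis of risk $1/2$. If $N\ge400$, apply Lemma 5 with $a=\min\{1/20,\sqrt{L/(41N)}\}$ to get $\mathbb P(\Delta\ge a)\ge e^{-L}$. If $N<400$, then $\mathbb P(\Delta=1/2)=2^{-N}\ge e^{-L}$.

**Case 2: Independent steps.** Let $k$ be the largest odd integer not exceeding $T$, and let $a=\min\{\varepsilon/5,1/(4\sqrt k)\}$. If $a\sqrt k<4/\sqrt N$, Case 1 suffices.

Otherwise, run $\mathcal A_{1/2,\xi}$ independently $k$ times, with $\xi$ i.i.d. $\mathrm{Ber}(\frac12+a)$. Each run is $\varepsilon$-DP by Lemma 4, because $\ln\frac{1+2a}{1-2a}\le5a$ for $a\le1/4$. Output the pointwise majority. By Lemma 7, $\Delta\ge a\sqrt k/5$ with probability at least $3/4-o(1)$.

In Cases 3 and 4 we may assume that $T\ge80J$, since otherwise Case 2 suffices. Both cases use the inequality
$$\varepsilon^2T^2N/L\le e^{2J}\le2^{3J}. \tag{9}$$

**Case 3: One codebook.** For a small absolute constant $c_0$, take
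$$B=\lfloor L/2\rfloor,\qquad a=c_0\min\{1,\varepsilon\sqrt{TL},\varepsilon T/J\}.$$
If $a<N^{-1/2}$, Case 1 suffices. Otherwise, (8) and (9) show that there are at most $\lceil3J\rceil\le4J$ segments.

The algorithm builds an index from left to right. The cost of a proposed prefix is the least deficit among its extensions, which has sensitivity at most 1. Each step applies (F3) to the candidates for the next chunk of bits.

Suppose that the codebook is good and the current prefix is correct. Within segment $r$, the correct chunk has cost 0 and every other chunk has cost above $g_r$. Put $\eta_r=\varepsilon g_r$, and proceed as follows.

* If $\eta_r\ge8(r+1)$, use chunks of $\lfloor\eta_r/4\rfloor$ bits, shortening the last if necessary. A decision is wrong with probability at most $2^{\eta_r/4}e^{-\eta_r/2}\le e^{-2(r+1)}$. The segment takes at most $320a/\varepsilon+1$ steps.
* If $\eta_r<8(r+1)$, decide one bit at a time, by majority over $\lceil100(r+1)/\min\{\eta_r,1\}^2\rceil$ steps. Each vote is correct with probability at least $(1+e^{-\eta_r/2})^{-1}\ge\frac12+\min\{\eta_r,1\}/10$. By Hoeffding's inequality, a decision is again wrong with probability at most $e^{-2(r+1)}$. Since $1/\min\{\eta_r,1\}\le8(r+1)/\eta_r$, the segment takes $O(B2^r(r+1)^3/\eta_r^2)$ steps.

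The schedule does not depend on the data. Its length is at most
$$4J\Big(\frac{320a}\varepsilon+1\Big)+O\Big(\frac{a^2}{\varepsilon^2B}\sum_{r\ge0}\frac{(r+1)^3}{2^r}\Big)\le\frac T{20}+O(c_0)\,T,$$
which is at most $T$ for small $c_0$.

Segment $r$ involves at most $B2^r$ decisions. On a good codebook, all decisions are therefore correct with probability at least
$$\prod_{r\ge0}\big(1-e^{-2(r+1)}\big)^{B2^r}\ge2^{-B}.$$
The algorithm then outputs $h_{\sigma^*}$, whose empirical risk is at least $\frac12+a$. By Lemma 6,
$$\mathbb P(\Delta\ge a/2)\ge2^{-2B-2}-o(1)\ge e^{-L}.$$

**Case 4: Staggered codebooks.** Here $80J\le T\le L$. We may assume that $\varepsilon T\le\sqrt J$. Otherwise, decrease $\varepsilon$ until equality holds. This decreases $J$, only strengthens privacy, and leaves $\min\{1,\varepsilon T/\sqrt J\}$ equal to 1.

Let $k$ be the least odd integer with $k\ge3J$, so that $k\le5J$. Set
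$$m=\Big\lfloor\frac T{16k}\Big\rfloor\ge\frac T{32k},\qquad b=\Big\lfloor\frac{4L}T\Big\rfloor\ge4,\qquad B=mb,\qquad a=\frac{\varepsilon m}{240}.$$
Then $a\sqrt k\le1/20$ and $a\sqrt k=\Omega(\varepsilon T/\sqrt J)$.

If $a<4/\sqrt N$, then $x=\varepsilon T\sqrt{N/L}$ satisfies $x=O(\ln(e+x))$. Hence $x=O(1)$, and Case 1 suffices. So assume that $a\ge4/\sqrt N$. We have $41a^2N/B\le\varepsilon^2T^2N/L$, so (8) and (9) show that there are at most $k$ segments.

*The algorithm.* Draw $k$ independent codebooks, and run $2k-1$ epochs of $m$ steps each. This uses fewer than $T$ steps. In epoch $t$, codebook $j$ works on segment $r=t-j$, if that segment exists. Each step extends its prefix by $b2^r$ bits, or by fewer when the index ends. The active codebooks thus work on different values of $r$.

A single application of (F3) chooses all the chunks of a step. The cost of a tuple of chunks is the *maximum* of the individual prefix costs. This has sensitivity at most 1, so the step is $\varepsilon$-DP. The output is the pointwise majority of the $k$ selected hypotheses.

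*Correct decoding.* Suppose that all codebooks are good and all current prefixes are correct. The correct tuple has weight 1.

Consider the wrong tuples for which $r$ is the largest segment number with a wrong chunk. There are at most $2^{b(1+2+\dots+2^r)}\le4^{b2^r}$ of them. Each has weight at most $e^{-\varepsilon g_r/2}=e^{-3b2^r}$. The total weight of wrong tuples is thus at most
$$\sum_{r\ge0}(4e^{-3})^{b2^r}\le1.$$
Each step is therefore correct with conditional probability at least $1/2$. By Lemma 6, all codebooks are good and correctly decoded with probability at least $2^{-k(B+2)-2km}$.

*The error.* Condition on the sample, on all the sums $\sum_ih_\sigma(Z_i)$ in all codebooks, and on the decoder's choices. Those choices depend on the codebooks only through the sums. The selected hypotheses, restricted to the sample, are therefore independent and uniform among binary vectors with the given sums. After correct decoding, each of these sums is at least $n_0$.

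Lemma 7 now gives
$$\mathbb P\big(\Delta\ge a\sqrt k/5\big)\ge\tfrac34\,2^{-k(B+2)-2km}-o(1).$$
Since $k(B+2)+2km\le L/4+T/8+T/8\le L/2$, the right side is at least $e^{-L}$ for large $M$. $\square$
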